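\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\rm E}\,}
\newcommand{\Prob}{{\rm Prob}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\Box$}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}[section]

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Trimmed centers, depth of product distributions and a sharp
multivariate Jensen's inequality}

\bigskip\bigskip

\parbox{25cc}{{\bf Abstract. }{\small
Suppose that a random vector in $\R^d$ consists of independent blocks of
dimensions $d_1,\ldots,d_k$, and that each block of its center must be
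computed from the distribution of that block alone. We show that the largest
halfspace depth that can be guaranteed in this way is exactly
\[ \max_{0<p\le 1}\ \frac{p}{(1+d_1p)\cdots(1+d_kp)} . \]
For one block this is Rado's bound $1/(d+1)$, for two blocks it is
$(\sqrt{d_1}+\sqrt{d_2})^{-2}$, and it is never below $1/(ed)$. For $d\ge2$
independent coordinates the optimum is attained by the coordinate-wise mean
with mass $1/d$ trimmed from each tail, whereas the coordinate-wise median
guarantees only $2^{-d}$. The proof uses a family of multivariate centers
that runs from the expectation to Rado's centerpoints and is stable under
Cartesian products. We obtain a depth bound, free of dimension and sharp in
the limit, for halfspaces in $k$ variables, and an extension to teams of the
$3/4$ bound for nontransitive dice. Finally, we determine all trimmed means
that can replace the expectation in a multivariate Jensen's inequality for
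such centers. No moment or continuity assumptions are made.}}
\end{center}

\medskip

\section{Introduction.}
A median of a real random variable has at least half of the mass on each of
its sides. For a random vector $X$ with distribution $P$ on $\R^d$, the
corresponding measure of centrality is Tukey's halfspace depth \cite{tukey},
\begin{equation}\label{tuk}
 D(x;P)=\inf_{u\in\R^d}\Prob(\ip{u}{X-x}\ge 0).
\end{equation}
By a theorem of Rado \cite{rado} (see also \cite{dongas}), some point has
depth at least $1/(d+1)$, and no larger value can be guaranteed.

Baljozovi\'c and Merkle \cite{bm} studied two kinds of multivariate centers
within the type D depth functions of Zuo and Serfling \cite{zuoserf}. The
first kind are medians with respect to a partial order, the basic example
being the coordinate-wise median. They have depth at least $1/2$, but only
with respect to order intervals. The second kind are the deepest points for
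(\ref{tuk}), which are defined through the whole joint distribution. They
showed that a center $m$ of depth $\alpha$ satisfies a Jensen's inequality,
\begin{equation}\label{bmj}
 f(m)\le Q_{1-\alpha}(f(X)),
\end{equation}
where $Q_{1-\alpha}$ is the largest quantile of order $1-\alpha$. For the
first kind, the sublevel sets of $f$ have to be intervals. For the second
kind, every convex $f$ is allowed.

The expectation has the advantages of both kinds: it is computed one
coordinate at a time, and it satisfies Jensen's inequality for every convex
function. But it need not exist, and its depth can be arbitrarily small. So we
ask whether a {\em deep} point can be computed one coordinate at a time. For
arbitrarily dependent coordinates it cannot (Example \ref{dep}). Even for
independent coordinates, the coordinate-wise median can have depth $2^{-d}$.

We answer this question, with the exact constant, for independent coordinates
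and for independent blocks of any dimensions. Here is the simplest case. Let
$X_1,\ldots,X_d$, $d\ge2$, be independent real random variables, and let $m_i$
be the mean of $X_i$ after mass $1/d$ has been removed from each tail. Then
\begin{equation}\label{simple}
 \Prob\Big(\sum_{i=1}^d u_i(X_i-m_i)\ge0\Big)\ \ge\
 \gamma_d:=\frac1d\Big(1-\frac1d\Big)^{d-1}>\frac1{ed}
 \qquad\mbox{for all }u\in\R^d .
\end{equation}
No other way of assigning numbers $m_i$ to univariate distributions, however
irregular, gives a larger constant. Thus exact medians in every coordinate
cost an exponential factor in depth, while the right amount of trimming comes
within a factor $e$ of what is possible with full knowledge of $P$.

The general result is Theorem \ref{main}. It rests on the trimmed centers of
Section 2, and on the fact that a Cartesian product of trimmed centers lies in
a trimmed center of the product distribution. In Section 4 we prove that every
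blockwise method is dominated by trimming, for all groups of blocks
simultaneously. Section 5 deals with halfspaces that involve at most $k$ out
of many independent coordinates. There $\gamma_k$ is the limiting guaranteed
depth, even when the center may depend on the joint distribution. Section 6
gives a sharp family of Jensen's inequalities, which has (\ref{bmj}) with
$\alpha=1/(d+1)$ at one end and the classical inequality as its limit at the
other.

Jensen's inequality for univariate medians is due to Merkle \cite{merkle}; a
version for the Tukey median was also given by Kwiecien and Gather \cite{kg}.
The use of Helly's theorem to find deep points is classical, and a recent
sharp result of this kind, for translates of a convex body, is in
\cite{molnagy}. For independent coordinates, the best guarantee known to us
was Rado's, which is not obtained coordinate-wise.

Averages of quantiles of projections define the zonoid regions of Koshevoy and
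Mosler \cite{km}, and Lugosi and Mendelson \cite{lm} estimate a mean by
intersecting slabs around trimmed means of projections. Our existence proof
combines Helly's argument with an inequality of Embrechts, Liu and Wang
\cite{elw}. The product theorem applies the subadditivity of tail means (see
\cite{at}) after a conditioning.

The closest predecessor of the sharp constants is the theorem of Usiskin
\cite{usiskin} and Trybu\l a \cite{trybula} on cycles of independent random
variables, which corresponds to $\gamma_2=1/4$. The number $\gamma_k$ is also
Shearer's threshold in the Lov\'asz local lemma \cite{shearer}. Our upper
bounds use events of the form ``one variable is large and the others are
not'', which are familiar from both of these subjects.

{\em Notations.} For a real random variable $Y$ and $0<s<1$, we write
$Y^*(s)=Q_{1-s}(Y)$. This function of $s$ is finite, nonincreasing and left
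continuous, and it is characterized by
\begin{equation}\label{gal}
 Y^*(s)\ge t\iff \Prob(Y\ge t)\ge s .
\end{equation}
A {\em window} is a pair $(a,b)$ with $0<a\le b<1$. The corresponding
{\em trimmed mean} is
\[ T_{a,b}(Y)=\int_0^1 Y^*\big((1-s)a+sb\big)\,ds . \]
For $a<b$ it is the mean of $Y$ after removing mass $a$ from the upper tail
and mass $1-b$ from the lower tail, and $T_{a,a}(Y)=Y^*(a)$. It is
nondecreasing in $Y$ and nonincreasing in $a$ and $b$, and
$T_{a,b}(cY+t)=cT_{a,b}(Y)+t$ for $c\ge0$. All distributions are Borel
probability measures.

\section{Trimmed centers.}
We allow a restricted set of directions, so that coordinate-wise medians and
Rado's centerpoints are covered by the same statements.

\begin{dfn}
A {\em direction set} is a set $U\subset\R^d$ that is closed under
multiplication by nonnegative numbers and has convex hull $\R^d$. Its depth
function is
\[ D(x;P,U)=\inf_{u\in U}\Prob(\ip{u}{X-x}\ge0). \]
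Vectors $u_0,\ldots,u_r$, $r\ge1$, form a {\em circuit} if their sum is zero
and any $r$ of them are linearly independent. The {\em rank} of $U$ is the
largest $r$ for which $U$ contains such a circuit.
\end{dfn}

The rank lies between $1$ and $d$. It is Boltyanski's invariant from the Helly
theory of halfspaces with prescribed normals; see \cite{bms}.

\begin{exm}\label{ranks}
$1^\circ$ The set $U=\R^d$ has rank $d$ and gives the depth (\ref{tuk}).

$2^\circ$ The union of the coordinate axes has rank $1$. It gives the depth
associated with the coordinate-wise partial order in
\cite[Corollary 5.1]{bm}.

$3^\circ$ Let $U$ consist of all real multiples of the four facet normals of
the cone $\{|x_1|\le x_3,\ |x_2|\le x_3\}$ in $\R^3$. The rank is $3$, since
$(1,0,1)$, $(-1,0,1)$, $(0,-1,-1)$, $(0,1,-1)$ form a circuit. By Theorem
\ref{exist} below, the guaranteed depth is $1/4$ rather than $1/2$. The order
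given by this cone is not a lattice order, so condition (I3) of \cite{bm}
fails for it, contrary to Example 2.1 of that paper.

$4^\circ$ The set of vectors with at most two nonzero coordinates has rank
$d$. With the standard basis, a circuit is
$e_1,\,e_2-e_1,\ldots,e_d-e_{d-1},\,-e_d$. \eop
\end{exm}

\begin{dfn}
The {\em trimmed center} of $P$ with window $(a,b)$ is the set
\[ M_{a,b}(P,U)=\{m\in\R^d\;|\;\ip{u}{m}\le T_{a,b}(\ip{u}{X})
   \mbox{ for all }u\in U\}. \]
\end{dfn}

By (\ref{gal}) and the monotonicity of $T_{a,b}$,
\begin{equation}\label{level}
 M_{a,b}(P,U)\subset M_{a,a}(P,U)=\{x\in\R^d\;|\;D(x;P,U)\ge a\}.
\end{equation}
For $U=\R^d$, trimmed centers are affine equivariant.

\begin{thm}\label{exist}
Let $U$ be a direction set of rank $n$ and let $(a,b)$ be a window. The set
$M_{a,b}(P,U)$ is compact and convex. It is non-empty for every distribution
$P$ if and only if
\begin{equation}\label{cond}
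 na+b\le1 .
\end{equation}
\end{thm}

In words, the lower tail must be trimmed at least $n$ times as much as the
upper tail. The windows with equality in (\ref{cond}) are parametrized by the
ratio $p=a/b\in(0,1]$, and we write
\[ C_p(P,U)=M_{a,b}(P,U),\qquad a=\frac{p}{1+np},\quad b=\frac1{1+np}. \]

\begin{exm}
$1^\circ$ The set $C_1$ consists of the points of depth at least $1/(n+1)$.
For the coordinate axes it is the coordinate-wise median set, and for $U=\R^d$
it is the set of Rado's centerpoints.

$2^\circ$ If $\E\|X\|<+\infty$, then $C_p$ shrinks to $\E X$ as $p\to0$.

$3^\circ$ On the real line, $T_{a,1-a}(-X)=-T_{a,1-a}(X)$ for $a<1/2$. Hence
$M_{a,1-a}$ is a single point, the usual {\em $a$-trimmed mean}. By a
$\frac12$-trimmed mean we understand any median. \eop
\end{exm}

\section{Centers of product distributions.}
Let $X=(X_1,\ldots,X_k)$, where the blocks $X_i\in\R^{d_i}$ are independent
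and have distributions $P_i$. Let $U_i\subset\R^{d_i}$ be a direction set of
rank $n_i$, and put
\[ d=d_1+\cdots+d_k,\qquad P=P_1\otimes\cdots\otimes P_k,\qquad
   U=U_1\times\cdots\times U_k. \]
The dependence inside a block is arbitrary. The principal case is
$U_i=\R^{d_i}$, where $n_i=d_i$ and $D(x;P,U)$ is the halfspace depth.

If we know only that $m_i$ has depth $a_i$ in its own block, then independence
gives the lower bound $a_1\cdots a_k$ for the depth of $(m_1,\ldots,m_k)$. For
trimmed centers, all but one of the factors $a_i$ can be replaced by $b_i$,
which may be close to $1$.

\begin{thm}\label{product}
For arbitrary windows $(a_i,b_i)$,
\[ M_{a_1,b_1}(P_1,U_1)\times\cdots\times M_{a_k,b_k}(P_k,U_k)
   \subset M_{a,b}(P,U), \]
where
\[ b=\prod_{i=1}^k b_i,\qquad a=\min_{1\le i\le k}\ a_i\prod_{j\ne i}b_j . \]
\end{thm}

A {\em rule} for the $i$-th block is any map $c_i$ that assigns a point of
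$\R^{d_i}$ to each distribution on $\R^{d_i}$. We require neither equivariance
nor continuity, and different blocks may use different rules. The
{\em guaranteed depth} of $c_1,\ldots,c_k$ is
\[ \inf_{P_1,\ldots,P_k} D\big((c_1(P_1),\ldots,c_k(P_k));P,U\big). \]
The following theorem is our main result.

\begin{thm}\label{main}
The maximum of the guaranteed depth over all rules $c_1,\ldots,c_k$ equals
\begin{equation}\label{gamma}
 \gamma(n_1,\ldots,n_k)=\max_{0<p\le1}\ \frac{p}{(1+n_1p)\cdots(1+n_kp)} .
\end{equation}
If $p$ is the maximizer in (\ref{gamma}), then any rules with
$c_i(P_i)\in C_p(P_i,U_i)$ are optimal.
\end{thm}

\begin{exm}
$1^\circ$ For one block, $p=1$ and $\gamma(n)=1/(n+1)$. This includes both
$1/2$ for the coordinate-wise order and $1/(d+1)$ for the halfspace depth.

$2^\circ$ For $k\ge2$, the maximizer solves $\sum_i n_ip/(1+n_ip)=1$. For two
blocks,
\[ p=\frac1{\sqrt{n_1n_2}},\qquad
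   \gamma(n_1,n_2)=\frac{1}{(\sqrt{n_1}+\sqrt{n_2})^2}. \]

$3^\circ$ For $k\ge2$ blocks of equal rank $n$, the optimal window is
$a=1/(nk)$, $b=1-1/k$, and $\gamma(n,\ldots,n)=\gamma_k/n$. With real blocks
this is (\ref{simple}).

$4^\circ$ Taking $p=1/d$ and using $1+t\le e^t$, we get the first of the
inequalities
\[ \frac1{ed}\le\gamma(d_1,\ldots,d_k)\le\frac1{d+1}. \]
The second follows from $\prod_i(1+d_ip)\ge1+dp$. \eop
\end{exm}

In the principal case, the optimal centers $m_i$ retain a form of the
linearity of expectation. For any linear maps $A_i$ into a common space, the
point $\sum A_im_i$ has halfspace depth at least $\gamma(d_1,\ldots,d_k)$ for
the distribution of $\sum A_iX_i$. Indeed, a linear functional of this sum is
a linear functional of $X$.

The centers can also be computed from approximate marginals, for example from
separate or contaminated samples. Suppose that $P_i'$ and $P_i$ differ by at
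most $\eta<a_i$ on every halfspace. Then (\ref{gal}) gives
$M_{a_i,b_i}(P_i',U_i)\subset M_{a_i-\eta,\,b_i-\eta}(P_i,U_i)$, and Theorem
\ref{product} applies with the shifted windows.

The next example shows that independence alone does not improve Rado's bound.
So the factor that is lost by working coordinate-wise is exactly
$1/((d+1)\gamma_d)$, which tends to $e$.

\begin{exm}
Let $X_1,\ldots,X_d$ be independent with values in $\{0,1\}$, and let
$\Prob(X_j=1)=1/(d+2-j)$. Fix $x\in\R^d$. If $j$ is the first index with
$x_j>0$, then the inequality
\[ (X_j-x_j)-\sum_{i<j}(X_i-x_i)\ge0 \]
forces $X_1=\cdots=X_{j-1}=0$ and $X_j=1$. If there is no such index, then
$-\sum_i(X_i-x_i)\ge0$ forces $X=0$. Each of these events has probability
$1/(d+1)$, so $D(x;P)\le1/(d+1)$. \eop
\end{exm}

Independence of the blocks cannot be omitted from Theorem \ref{main}.

\begin{exm}\label{dep}
Let two rules assign the values $m_1\ge m_2$ to the uniform distribution on
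$[0,1)$; the opposite case is symmetric. Let $X_1$ be uniform and let
$X_2=X_1+\eps$ modulo $1$. Both marginals are uniform, but the halfplane
$x_1-x_2\ge m_1-m_2$ has probability at most $\eps$. \eop
\end{exm}

\section{Comparison with arbitrary rules.}
One may need different depths for different groups of blocks, and hope to gain
by designing rules for that purpose. The next theorem shows that nothing is
gained by going beyond trimmed centers.

For a non-empty $S\subset\{1,\ldots,k\}$, we say that rules $c_1,\ldots,c_k$
{\em achieve the window $(a,b)$ on $S$} if
\[ (c_i(P_i))_{i\in S}\in
   M_{a,b}\Big(\bigotimes_{i\in S}P_i,\ \prod_{i\in S}U_i\Big)
   \quad\mbox{for all distributions }P_i . \]
By (\ref{level}), achieving $(a,a)$ is the same as guaranteeing depth $a$.

\begin{thm}\label{complete}
For any rules $c_1,\ldots,c_k$ there are numbers $p_1,\ldots,p_k\in[0,1]$ such
that, for every $S$, each window $(a,b)$ achieved on $S$ satisfies
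\begin{equation}\label{region}
 a\le\frac{\min_{i\in S}p_i}{\prod_{i\in S}(1+n_ip_i)},\qquad
 b\le\frac{1}{\prod_{i\in S}(1+n_ip_i)} .
\end{equation}
Conversely, let $p_1,\ldots,p_k\in[0,1]$ be given, and let
$c_i(P_i)\in C_{p_i}(P_i,U_i)$ whenever $p_i>0$. Then these rules achieve, on
every $S$, every window that satisfies (\ref{region}).
\end{thm}

The same argument gives the exact price of robustness. Call a rule $c$ on the
real line {\em $\eps$-resistant} if $c(P)=x$ whenever $P(\{x\})>1-\eps$. The
$\eps$-trimmed mean has this property.

\begin{cor}\label{robust}
Let $1/d\le\eps\le1/2$. For $d$ independent real coordinates, the largest
halfspace depth guaranteed by $\eps$-resistant rules is $\eps(1-\eps)^{d-1}$,
and it is attained by $\eps$-trimmed means. In particular, the guaranteed
depth of the coordinate-wise median is exactly $2^{-d}$.
\end{cor}

\section{Halfspaces in few variables.}
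Let $U^{(k)}$ be the set of vectors in $\R^d$ with at most $k$ nonzero
coordinates. As $k$ goes from $1$ to $d$, the corresponding depth passes from
that of the coordinate-wise order to the halfspace depth. For general
distributions there are no intermediate guarantees: by Example
\ref{ranks}.$4^\circ$ and Theorem \ref{exist}, the guaranteed depth falls from
$1/2$ to $1/(d+1)$ already at $k=2$. With independent coordinates it stays
bounded below as $d$ grows. Put
\[ \alpha(k,d)=\inf_{P}\ \sup_{x\in\R^d}D(x;P,U^{(k)}), \]
where $P$ ranges over all products of $d$ univariate distributions. Here $x$
may depend on the whole of $P$.

\begin{thm}\label{sparse}
Let $2\le k\le d$. For independent coordinates, the vector $m$ of
$\frac1k$-trimmed means satisfies $D(m;P,U^{(k)})\ge\gamma_k$. Moreover,
\[ \gamma_k\le\alpha(k,d)\le\gamma_k+\frac1{2\lfloor d/k\rfloor},
   \qquad\mbox{and so}\qquad
   \lim_{d\to\infty}\alpha(k,d)=\frac{(k-1)^{k-1}}{k^k}. \]
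\end{thm}

We do not determine $\alpha(k,d)$ exactly for finite $d>k$. Since the trimming
does not depend on $d$, the first assertion also holds for infinite sequences
of independent random variables.

The theorem has a consequence in which no center appears. By
\cite{usiskin,trybula}, for independent $X_1,\ldots,X_d$ and $X_{d+1}=X_1$,
the smallest of the probabilities $\Prob(X_i>X_{i+1})$ is at most $3/4$, and
it can be arbitrarily close to $3/4$. Let us replace single players by teams.
A {\em match} is a pair $(A,B)$ of disjoint sets of indices, one of which may
be empty. A non-empty finite list of matches, with repetitions allowed, is
{\em balanced} if each index occurs as many times in a first team as in a
second team.

\begin{cor}\label{teams}
Let $X_1,\ldots,X_d$ be independent real random variables and let $k\ge2$.
Every balanced list of matches with $|A|+|B|\le k$ contains a match for which
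\[ \Prob\Big(\sum_{i\in A}X_i>\sum_{i\in B}X_i\Big)
   \le1-\frac{(k-1)^{k-1}}{k^k}. \]
No smaller constant is valid for all $d$.
\end{cor}

\section{Jensen's inequality with trimmed means.}
We return to independent blocks, with $U_i=\R^{d_i}$. For given rules we write
$m=(c_1(P_1),\ldots,c_k(P_k))$, and we put
\[ \beta(p)=\prod_{i=1}^k\frac1{1+d_ip}. \]

\begin{thm}\label{jensen}
Let $(a,b)$ be a window. There exist rules such that
\begin{equation}\label{jen}
 f(m)\le T_{a,b}(f(X))
\end{equation}
for all distributions $P_1,\ldots,P_k$ and all convex $f:\R^d\to\R$, if and
only if
\[ a\le p\,\beta(p)\quad\mbox{and}\quad b\le\beta(p)
   \qquad\mbox{for some }p\in(0,1]. \]
In that case any rules with $c_i(P_i)\in C_p(P_i,\R^{d_i})$ satisfy
(\ref{jen}).
\end{thm}

For $k=1$ no independence is involved. The theorem then says that for every
random vector in $\R^d$ and every $0<a<1/(d+1)$, there is one point $m$ such
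that
\[ f(m)\le\frac1{1-(d+1)a}\int_{da}^{1-a}Q_t(f(X))\,dt
   \qquad\mbox{for all convex }f, \]
and that the lower limit $da$ of the averaging cannot be decreased. If $X$ and
$f(X)$ are integrable, the limit $a\to0$ is $f(\E X)\le\E f(X)$. The window
$a=b=1/(d+1)$ gives (\ref{bmj}) with Rado's constant.

A quantile on the right hand side allows more functions. The C-functions of
\cite{bm}, for the family of closed convex sets, are the functions whose
sublevel sets are closed and convex.

\begin{thm}\label{cfun}
Let $\gamma=\gamma(d_1,\ldots,d_k)$, and let $m$ be given by the optimal rules
of Theorem \ref{main}. Then
\[ f(m)\le Q_{1-\gamma}(f(X)) \]
for every $f:\R^d\to\R$ with closed convex sublevel sets. With a quantile of
smaller order, no rules satisfy this inequality for all $P_1,\ldots,P_k$, even
if $f$ is required to be linear.
\end{thm}

\begin{exm}
For $d\ge2$ independent coordinates and the vector $m$ of their
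$\frac1d$-trimmed means, (\ref{jen}) holds with $a=\gamma_d$ and
$b=(1-1/d)^d$. For large $d$, the right hand side is the average of the
quantiles of $f(X)$ with orders from about $1-1/e$ to about $1-1/(ed)$. For
the coordinate-wise median, Corollary \ref{robust} shows that the smallest
order that can be used in (\ref{bmj}), for all product distributions and all
convex $f$, is $1-2^{-d}$. \eop
\end{exm}

\appendix

\section{APPENDIX: PROOFS AND AUXILIARY RESULTS}

We use two standard facts. First, after enlarging the probability space, any
real random variable can be written as $Y=Y^*(V)$ almost surely, with $V$
uniform on $(0,1)$. Second, let $g$ be nonincreasing on $(0,1)$, let
$F\subset\{V>a\}$ be an event of probability $\theta>0$, where $a\ge0$, and
let $g(V)$ be bounded on $F$. Then
\begin{equation}\label{rearr}
 \frac1\theta\int_{1-\theta}^1g(s)\,ds\ \le\ \E(g(V)\,|\,F)\ \le\
 \frac1\theta\int_a^{a+\theta}g(s)\,ds .
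\end{equation}
This holds because the conditional density of $V$ is at most $1/\theta$ and
vanishes on $(0,a)$.

The first lemma is a form of the inequality of \cite{elw} for variables with
sum zero. We include its short proof.

\begin{lem}\label{zero}
If $Y_0+\cdots+Y_r=0$ and the window $(a,b)$ satisfies $ra+b\le1$, then
$\sum_{j=0}^rT_{a,b}(Y_j)\ge0$.
\end{lem}

\begin{proof}
Suppose that $a<b$. Write $Y_j=Y_j^*(V_j)$, and let $F$ be the event that
$V_j>a$ for all $j$. Its probability $\theta$ is at least
$1-(r+1)a\ge b-a>0$. On $F$ the variables $Y_j$ are bounded from above and
have sum zero, so they are bounded. By (\ref{rearr}) and the monotonicity of
$Y_j^*$,
\[ 0=\sum_j\E(Y_j\,|\,F)\le\sum_j\frac1\theta\int_a^{a+\theta}Y_j^*(s)\,ds
   \le\sum_jT_{a,b}(Y_j). \]
For $a=b$, apply this to the windows $(a',b)$ with $a'\uparrow b$ and use left
continuity.
\end{proof}

\begin{lem}\label{indep}
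Let $Y_1,\ldots,Y_k$ be independent, let $0<p\le1$ and $0<b_i<1$, and put
$b=b_1\cdots b_k$. Then
\[ T_{pb,\,b}(Y_1+\cdots+Y_k)\ \ge\ \sum_{i=1}^kT_{pb_i,\,b_i}(Y_i). \]
\end{lem}

\begin{proof}
By left continuity it suffices to consider $p<1$. We may assume that
$Y_i=Y_i^*(V_i)$ with independent uniform $V_i$. Put
\[ Y=\sum_iY_i,\qquad Z_i=Y_i^*(b_iV_i),\qquad Z=\sum_iZ_i . \]
The event that $V_i\le b_i$ for all $i$ has probability $b$, and conditionally
on it $Y$ has the distribution of $Z$. Hence
$\Prob(Y\ge t)\ge b\,\Prob(Z\ge t)$ for all $t$. Taking $t=Z^*(s)$ and using
(\ref{gal}), we obtain
\begin{equation}\label{scale}
 Y^*(bs)\ge Z^*(s),\qquad 0<s<1 .
\end{equation}
Write $Z=Z^*(V)$ with $V$ uniform, and let $F=\{V>p\}$. Each $Z_i$ is bounded
from below by $Y_i^*(b_i)$, and $Z\le Z^*(p)$ on $F$. So all $Z_i$ are bounded
on $F$. By (\ref{scale}),
\[ T_{pb,b}(Y)=\frac1{1-p}\int_p^1Y^*(bs)\,ds
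   \ge\frac1{1-p}\int_p^1Z^*(s)\,ds=\sum_i\E(Z_i\,|\,F). \]
The left inequality in (\ref{rearr}), applied to $V_i$ with $a=0$ and
$\theta=1-p$, gives
\[ \E(Z_i\,|\,F)\ge\frac1{1-p}\int_p^1Y_i^*(b_is)\,ds=T_{pb_i,b_i}(Y_i). \]
Summation over $i$ completes the proof.
\end{proof}

Next we record a well-known form of Farkas' lemma.

\begin{lem}\label{farkas}
Suppose that a finite system of inequalities $\ip{u}{x}\le t_u$, with nonzero
vectors $u$, has no solution. Then there are vectors $u_0,\ldots,u_r$ of the
system and numbers $w_j>0$ such that $w_0u_0,\ldots,w_ru_r$ form a circuit and
$\sum_jw_jt_{u_j}<0$.
\end{lem}

\begin{proof}
By Farkas' lemma, the pointed polyhedral cone
$\{w\ge0\;|\;\sum_uw_uu=0\}$ contains a point with $\sum_uw_ut_u<0$. Therefore
one of its extreme rays contains such a point. The linear relations among the
vectors in the support of an extreme ray form a one-dimensional space. Since
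this space is spanned by a relation with all coefficients positive, every
proper subset of these vectors is linearly independent.
\end{proof}

All upper bounds come from the following finite family of test distributions.

\begin{lem}\label{test}
Let $U\subset\R^d$ be a direction set of rank $n$, and let $L\ge1$ be an
integer. There are finitely supported random vectors $\xi_1,\ldots,\xi_L$ with
the following property. For any points $m_1,\ldots,m_L\in\R^d$, there are a
number $q\in[0,\frac1{n+1}]$ and two random variables $W^-$ and $W^+$, each of
the form $\ip{u}{\xi_t-m_t}$ with some $u\in U$ and some $t$, such that
\begin{align*}
 W^-&\le0, & \Prob(W^->-1)&\le1-nq,\\
 W^+&<1,   & \Prob(W^+\ge0)&\le q+\frac1{2L}.
\end{align*}
\end{lem}

\begin{proof}
Take a circuit $u_0,\ldots,u_n$ in $U$. Let $v_0=0$, and choose
$v_1,\ldots,v_n$ with $\ip{u_j}{v_l}=\delta_{jl}$ for $1\le j,l\le n$. The
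affine functions
\[ \lambda_0(x)=1+\ip{u_0}{x},\qquad \lambda_j(x)=\ip{u_j}{x}\quad(1\le j\le n) \]
have sum $1$, and $\lambda_j(v_l)=\delta_{jl}$ for $0\le j,l\le n$. Put
$h=1/(L(n+1))\le1/(2L)$. Let $\xi_t$ take each of the values $v_1,\ldots,v_n$
with probability $th$, and the value $v_0$ with probability $1-nth$.

Given $m_1,\ldots,m_L$, call an index $t$ {\em low} if $\lambda_j(m_t)\le0$
for all $j\ge1$. In that case $\lambda_0(m_t)\ge1$. Let $\tau$ be the largest
low index, with $\tau=0$ if there is none, and put $q=\tau h$.

If $\tau\ge1$, take $W^-=\lambda_0(\xi_\tau)-\lambda_0(m_\tau)$. It is
nonpositive, and it is at most $-1$ unless $\xi_\tau=v_0$, which has
probability $1-nq$. If $\tau=0$, take $u=0$ and $W^-=0$.

If $\tau<L$, then $t=\tau+1$ is not low, so $\lambda_j(m_t)>0$ for some
$j\ge1$, and $\Prob(\xi_t=v_j)=q+h$. If $\tau=L$, take $t=L$ and $j=0$; again
$\lambda_j(m_t)>0$, and now $\Prob(\xi_t=v_j)=1/(n+1)=q$. In both cases
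$W^+=\lambda_j(\xi_t)-\lambda_j(m_t)$ is less than $1$, and it is negative
unless $\xi_t=v_j$.
\end{proof}

On the real line we always use $u_0=-1$, $u_1=1$ and $v_1=1$. Then $\xi_t$ is
a Bernoulli variable with parameter $t/(2L)$, and the coefficients $u$ belong
to $\{0,\pm1\}$.

Suppose that Lemma \ref{test} is applied in independent blocks $j\in S$,
giving $q_j$ and $W_j^\pm$. The sum of the $W_j^-$ is nonpositive, and it
exceeds $-1$ only if every term does. So
\begin{equation}\label{alllow}
 \Prob\Big(\sum_{j\in S}W_j^->-1\Big)\le\prod_{j\in S}(1-n_jq_j).
\end{equation}
If one term $W_i^-$ is replaced by $W_i^+$, the sum can be nonnegative only if
$W_i^+\ge0$ and all other terms exceed $-1$. So, for each $i\in S$,
\begin{equation}\label{onehigh}
 \Prob\Big(W_i^++\sum_{j\in S\setminus\{i\}}W_j^-\ge0\Big)
 \le\Big(q_i+\frac1{2L}\Big)\prod_{j\in S\setminus\{i\}}(1-n_jq_j).
\end{equation}

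\medskip

{\sc Proof of Theorem \ref{exist}.} The set $M_{a,b}(P,U)$ is the intersection
of the closed halfspaces $\ip{u}{x}\le t_u$, where $u\in U\setminus\{0\}$ and
$t_u=T_{a,b}(\ip{u}{X})$. Since the convex hull of $U$ is $\R^d$, finitely
many of these halfspaces already have a bounded intersection. Hence the set is
compact and convex, and if it is empty, then a finite subsystem has no
solution. In that case Lemma \ref{farkas} and the positive homogeneity of
$t_u$ give a circuit $u_0,\ldots,u_r$ in $U$ with $\sum_jt_{u_j}<0$. As
$r\le n$, under (\ref{cond}) this contradicts Lemma \ref{zero} with
$Y_j=\ip{u_j}{X}$.

Conversely, suppose that the set is never empty. In Lemma \ref{test}, take
$m_t$ from the trimmed center of $\xi_t$. Then $T_{a,b}(W^\pm)\ge0$. For $W^+$
this implies $(W^+)^*(a)\ge0$, so $a\le q+1/(2L)$. The function $(W^-)^*(s)$
is nonpositive, and it is at most $-1$ for $s>1-nq$; hence $b\le1-nq$.
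Therefore $na+b\le1+n/(2L)$ for every $L$. \eop

\medskip

{\sc Proof of Theorem \ref{product}.} Put $p=\min_ia_i/b_i$, so that $a=pb$
and $pb_i\le a_i$. Let $m_i\in M_{a_i,b_i}(P_i,U_i)$ and
$u=(u_1,\ldots,u_k)\in U$. The variables $Y_i=\ip{u_i}{X_i}$ are independent,
and by Lemma \ref{indep},
\[ \sum_i\ip{u_i}{m_i}\le\sum_iT_{a_i,b_i}(Y_i)\le\sum_iT_{pb_i,b_i}(Y_i)
   \le T_{a,b}(\ip{u}{X}). \]
Thus $(m_1,\ldots,m_k)\in M_{a,b}(P,U)$. \eop

\medskip

{\sc Proof of Theorem \ref{complete}.} Fix $L$. In each block apply Lemma
\ref{test}, taking for $m_t$ the value of the rule at the distribution of
$\xi_t$. The resulting numbers $q_1,\ldots,q_k$ do not depend on $S$.

Let $(a,b)$ be achieved on $S$. Each sum in (\ref{alllow}) and (\ref{onehigh})
has the form $\ip{u}{X-m}$, where $X$ has independent blocks indexed by $S$,
$u\in\prod_{j\in S}U_j$, and $m$ is given by the rules. So the trimmed mean
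$T_{a,b}$ of each sum is nonnegative. As in the proof of Theorem \ref{exist},
it follows that
\[ b\le\prod_{j\in S}(1-n_jq_j),\qquad
   a\le\Big(q_i+\frac1{2L}\Big)\prod_{j\in S\setminus\{i\}}(1-n_jq_j)
   \quad(i\in S). \]
Let $L\to\infty$ along a subsequence on which $(q_1,\ldots,q_k)$ converges,
and keep the same notation for the limit. Put $p_i=q_i/(1-n_iq_i)\in[0,1]$.
Then
\[ 1-n_iq_i=\frac1{1+n_ip_i},\qquad q_i=\frac{p_i}{1+n_ip_i}, \]
and the limiting inequalities are (\ref{region}).

For the converse, a window that satisfies (\ref{region}) has $a>0$, so $p_i>0$
for all $i\in S$. By Theorem \ref{product}, the rules achieve on $S$ the
window formed by the two right hand sides of (\ref{region}). Decreasing $a$
and $b$ only enlarges $M_{a,b}$. \eop

\medskip

{\sc Proof of Theorem \ref{main}.} Rules with $c_i(P_i)\in C_p(P_i,U_i)$ exist
by Theorem \ref{exist}. By Theorem \ref{product} and (\ref{level}), they
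guarantee depth $p/\prod_i(1+n_ip)$.

Now let arbitrary rules guarantee depth at least $a\in(0,1)$. They achieve
$(a,a)$ on $\{1,\ldots,k\}$. With the numbers $p_i$ of Theorem \ref{complete}
and $p=\min_ip_i$, we get $p>0$ and
\[ a\le\frac{p}{\prod_i(1+n_ip_i)}\le\frac{p}{\prod_i(1+n_ip)}
   \le\gamma(n_1,\ldots,n_k), \]
as required. \eop

\medskip

{\sc Proof of Corollary \ref{robust}.} Theorem \ref{product} with $a_i=\eps$
and $b_i=1-\eps$ gives the lower bound. For an $\eps$-resistant rule, every
index $t$ with $t/(2L)<\eps$ is low in the proof of Lemma \ref{test}, because
$m_t=0$. Hence $q_j\ge\eps-1/(2L)$ in every coordinate. Choose $i$ with the
smallest $q_i$. By (\ref{onehigh}), the guaranteed depth is at most
$q_i(1-q_i)^{d-1}+1/(2L)$. Since $q(1-q)^{d-1}$ is continuous and decreases on
$[1/d,1]$, the upper bound follows as $L\to\infty$. \eop

\medskip

{\sc Proof of Theorem \ref{sparse}.} For $u\in U^{(k)}$, apply Theorem
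\ref{main} to $k$ coordinates that include the support of $u$. This proves the
first assertion and the lower bound.

For the upper bound, let $L=\lfloor d/k\rfloor$ and form $k$ disjoint groups
of $L$ coordinates. Let all coordinates be independent. In each group, give
them the distributions of $\xi_1,\ldots,\xi_L$, and let the remaining
coordinates be zero. Given $x\in\R^d$, apply Lemma \ref{test} in each group to
the corresponding coordinates of $x$, and choose the group $i$ with the
smallest $q_i$. The sum in (\ref{onehigh}) involves at most one coordinate
from each group, so it equals $\ip{u}{X-x}$ with a nonzero
$u\in U^{(k)}\cap\{0,\pm1\}^d$. For this $u$,
\begin{equation}\label{signs}
 \Prob(\ip{u}{X-x}\ge0)\le q_i(1-q_i)^{k-1}+\frac1{2L}
 \le\gamma_k+\frac1{2L},
\end{equation}
since $\gamma_k$ is the maximum of $q(1-q)^{k-1}$ on $[0,1]$. \eop

\medskip

{\sc Proof of Corollary \ref{teams}.} By adding unused variables we may assume
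that $d\ge k$. Let $m_i$ be the $\frac1k$-trimmed mean of $X_i$. Over a
balanced list, the differences $\sum_Bm_i-\sum_Am_i$ add up to zero, so one of
them is nonnegative. For that match, Theorem \ref{sparse} gives
$\Prob(\sum_BX_i-\sum_AX_i\ge0)\ge\gamma_k$.

To prove sharpness, fix $s\in(\gamma_k,1)$, and take the vector $X$ from the
preceding proof with $L$ so large that $\gamma_k+1/(2L)<s$. For nonzero
$u\in U^{(k)}\cap\{0,\pm1\}^d$, put $t_u=\ip{u}{X}^*(s)$. By (\ref{signs}) and
(\ref{gal}), the system $\ip{u}{x}\le t_u$ has no solution. Take $u_j$ and
$w_j$ from Lemma \ref{farkas}. Up to a factor, $\sum_jw_ju_j=0$ is the only
linear relation among the integer vectors $u_j$, so we may take the $w_j$ to
be positive integers. For the same reason, with
\[ \eta=-\frac{\sum_jw_jt_{u_j}}{\sum_jw_j}>0, \]
the equations $\ip{u_j}{x}=t_{u_j}+\eta$, $0\le j\le r$, have a solution $x$.
The vector $X'=X-x$ has independent coordinates, and by (\ref{gal}),
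$\Prob(\ip{u_j}{X'}<0)>1-s$ for all $j$. Let $A_j$ and $B_j$ be the sets where
$u_j$ equals $-1$ and $1$, respectively. The list that contains $w_j$ copies
of each match $(A_j,B_j)$ is balanced, and for $X'$ each first team wins with
probability greater than $1-s$. \eop

\medskip

{\sc Proof of Theorem \ref{jensen}.} We first show that (\ref{jen}) holds for
all convex $f$ exactly when $m\in M_{a,b}(P,\R^d)$. Linear functions give one
implication. For the other, let $u$ be a subgradient of $f$ at $m$. Then
$f(X)\ge f(m)+\ip{u}{X-m}$, so
\[ T_{a,b}(f(X))\ge f(m)+T_{a,b}(\ip{u}{X})-\ip{u}{m}\ge f(m). \]
Thus the question is whether $(a,b)$ can be achieved on $\{1,\ldots,k\}$. If
$a\le p\beta(p)$ and $b\le\beta(p)$, the second part of Theorem \ref{complete}
applies with all $p_i=p$. If the window is achieved, the first part gives
these two inequalities with $p=\min_ip_i$, which is positive because $a>0$.
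\eop

\medskip

{\sc Proof of Theorem \ref{cfun}.} For $t<f(m)$, the closed convex set
$\{f\le t\}$ does not contain $m$. By separation, there is a vector $u$ such
that $f(x)>t$ whenever $\ip{u}{x-m}\ge0$. Theorem \ref{main} gives
$\Prob(f(X)>t)\ge\gamma$. Letting $t\uparrow f(m)$, we get
$\Prob(f(X)\ge f(m))\ge\gamma$, which by (\ref{gal}) is the stated inequality.
If some rules satisfy $f(m)\le Q_{1-s}(f(X))$ for all linear $f$ and all
$P_1,\ldots,P_k$, then they guarantee depth $s$, and so $s\le\gamma$ by
Theorem \ref{main}. \eop

\end{document}
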